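# Discrete Prior Distributions That Imitate Continuous Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent sampling from a dominated, identifiable model of any dimension, and a prior $Q$ without atoms. Can a single proper prior on countably many points reproduce the posterior of $Q$ in large samples? We show that it can, at $Q$-almost every true value, on any prescribed sequence of countable partitions. For a $\sigma$-compact class of true values satisfying a prior mass condition, this is always possible at every point of the class if and only if $Q$ gives the class probability zero. Weak Bernstein–von Mises theorems, parametric or not, thus pass to discrete priors at these true values.

In a regular $d$-dimensional model, every discrete prior on the parameter space violates the Bernstein–von Mises theorem on a residual set of Hausdorff dimension $d$. For a normal mean with standard error $\sigma$, a monotone, slowly varying accuracy $\varepsilon(\sigma)\to0$ is attainable almost everywhere if and only if $\int_0^1\varepsilon(\sigma)^2\,d\sigma/\sigma=\infty$. Hartigan's binary fraction priors fail almost everywhere in this problem. Another prior on the binary rationals has, almost everywhere, both an asymptotically normal posterior and a mode with error $O_p(\sigma)$.

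*Key words and phrases.* Discrete priors, Bernstein–von Mises theorem, local uniformity, minimum description length.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $p_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure, and write $\mathbb P_\theta$ for their law. We assume that the sample space is countably generated, that $\Theta$ is a standard Borel space, that $p_\theta(x)$ is finite and jointly measurable, and that different parameters give different laws. A prior $R$ has marginal density and posterior

$$
f_{R,n}=\int\prod_{i\le n}p_\vartheta(X_i)\,R(d\vartheta),\qquad
R_n(d\vartheta)=f_{R,n}^{-1}\prod_{i\le n}p_\vartheta(X_i)\,R(d\vartheta).
$$

All priors are proper and do not depend on $n$. A prior is *discrete* if it is carried by a countable set.

A code for parameter values amounts to a discrete prior, so these priors underlie minimum description length methods [Rissanen (1983)]. They are known to give consistency and good rates of convergence [Barron and Cover (1991), Ghosal, Ghosh and van der Vaart (2000)]. Credible sets depend on something finer, the shape of the posterior. Can one discrete prior get the shape right?

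Hartigan (1996) took up this question for an observation $X_\sigma\sim N(\theta,\sigma^2)$ with $\sigma\to0$. Call a prior $P$ on $\mathbb R^d$ *locally uniform* at $\theta$ if

$$
\frac{P(\theta+rS_1)}{P(\theta+rS_2)}\to\frac{|S_1|}{|S_2|}\qquad\text{as }r\to0
$$

for all bounded boxes $S_1,S_2$ of positive volume. He proved that local uniformity and a tail condition together characterize asymptotic normality of the posterior, and he verified both at $\theta=0$ for a family of priors on the binary fractions. He also stated that one of these priors satisfies them at every nonatom of $[-1,1]$.

That last statement is incorrect. We shall see that every prior in the family fails at almost every $\theta$, and that no discrete prior has the stated property. Freedman and Pitman (1990) had constructed a singular prior with an asymptotically normal posterior, but theirs has no atoms. I know of no earlier discrete prior shown to succeed on a set of positive Lebesgue measure.

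The goal can nevertheless be reached, and with no smoothness or finite dimensionality. A *resolution* is a sequence $\mathcal A_n$ of countable measurable partitions of $\Theta$. Given a resolution, say that $P$ *imitates* $Q$ at $\theta$ if

$$
\sum_{A\in\mathcal A_n}|P_n(A)-Q_n(A)|\to0\qquad \mathbb P_\theta\text{-almost surely}. \tag{1}
$$

The main result, Theorem 1, is that for every nonatomic $Q$ and every resolution, some discrete prior imitates $Q$ at $Q$-almost every $\theta$. One may also ask for almost every $\theta$ under any given distribution on the Kullback–Leibler support of $Q$. The extra code length can be made to grow as slowly as we please. Theorem 2 treats $\sigma$-compact classes with a prior mass condition, such as smoothness classes. Imitation at every point of such a class is possible at all resolutions exactly when the class is $Q$-null.

For example, let $\psi$ be a real measurable functional, and let $\mathcal A_n$ record the integer part of $n\psi$. Under (1), draws from the two posteriors can be coupled so that their values of $\psi$ differ by at most $1/n$, with probability tending to one. A weak Bernstein–von Mises theorem for $\psi$ under $Q$, such as those of Castillo and Rousseau (2015), then holds under $P$. The same applies to countably many functionals at once, to the index of a model, and to the whole parameter in any separable metric with measurable balls.

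The remaining results determine what discreteness costs in finite dimensions. In a regular $d$-dimensional model the exceptional set is always residual and of Hausdorff dimension $d$ (Theorem 3). For a normal mean, the normal approximation can have error $(\log 1/\sigma)^{-1/2}$ almost everywhere, but not $(\log1/\sigma)^{-1/2-\delta}$ for any $\delta>0$ (Theorem 4). Theorem 5 treats Hartigan's priors and disproves his conjecture about a prior on the rationals. Theorem 6 gives, for the normal mean, one prior that serves almost everywhere for both posterior inference and minimum description length estimation.

Imitation differs from the merging of Blackwell and Dubins (1962), which requires absolute continuity; here the two marginal laws of the infinite sequence are mutually singular. It is also finer than the weak merging of Diaconis and Freedman (1986), which does not see the scale on which the posterior lives. The proofs use Kakutani's (1948) theorem on product measures and Schwartz's (1965) testing argument. The square integral in Theorem 4 goes back to Carleson's (1967) criterion for singular homeomorphisms of the line, and its proof starts from a Riesz product, as Freedman and Pitman did. Moving mass to isolated points off a closed set is related to the atomic doubling measures of Kaufman and Wu (1995).

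## 2. Imitation almost everywhere

Let $E_1,E_2,\dots$ enumerate an algebra generating the sample $\sigma$-field, and put

$$
\rho(\theta,\vartheta)=\sum_{i\ge1}2^{-i}\,\bigl|\mathbb P_\theta\{X_1\in E_i\}-\mathbb P_\vartheta\{X_1\in E_i\}\bigr|.
$$

This is a totally bounded metric on $\Theta$, bounded by total variation distance. The same formula defines the distance from the empirical distribution $\hat p_n$. Under $\mathbb P_\vartheta$ the mean of $\rho(\hat p_n,\vartheta)$ is at most $1/(2\sqrt n)$, so the bounded differences inequality gives

$$
\mathbb P_\vartheta\{\rho(\hat p_n,\vartheta)>r/2\}\le e^{-nr^2/8},\qquad r\ge2/\sqrt n. \tag{2}
$$

**Lemma 1.** *Let $R$ be a finite measure, and let $r_n\ge n^{-1/4}$ for large $n$. For each $\theta$, $\mathbb P_\theta$-almost surely for all large $n$,*

$$
\int_{\rho(\vartheta,\theta)>r_n}\prod_{i\le n}\frac{p_\vartheta}{p_\theta}(X_i)\,R(d\vartheta)\le e^{-nr_n^2/16}.
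$$

**Proof.** By (2), the event $\rho(\hat p_n,\theta)\le r_n/2$ holds eventually. It has $\mathbb P_\vartheta$-probability at most $e^{-nr_n^2/8}$ for every $\vartheta$ in the range of integration. The expectation of the integral on this event is therefore at most $R(\Theta)e^{-nr_n^2/8}$. Apply Markov's inequality and the Borel–Cantelli lemma. □

Fix $Q$ and a resolution. For a signed measure $\nu$ write

$$
\ell_n(\vartheta)=f_{Q,n}^{-1}\prod_{i\le n}p_\vartheta(X_i),\qquad
\|\nu\|_n=\sum_{A\in\mathcal A_n}\Bigl|\int_A\ell_n\,d\nu\Bigr|.
$$

If a prior $P$ is proportional to $\nu$, and $\|\nu-cQ\|_n\le\delta c$ with $c>0$ and $\delta<1$, then

$$
\Bigl|\int\ell_n\,d\nu-c\Bigr|\le\delta c,\qquad \sum_{A\in\mathcal A_n}|P_n(A)-Q_n(A)|\le2\delta. \tag{3}
$$

The *Kullback–Leibler support* of $Q$ consists of those $\theta$ for which $Q\{\vartheta:\mathbb E_\theta\log(p_\theta/p_\vartheta)<\delta\}>0$ for all $\delta>0$.

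**Theorem 1.** *Let $Q$ be a nonatomic prior. Let $\lambda$ be $Q$, or a probability measure carried by the Kullback–Leibler support of $Q$, or a mixture of the two. For every resolution and every sequence $g_n\to\infty$, there is a discrete prior $P$ such that, at $\lambda$-almost every $\theta$, $P$ imitates $Q$ and*

$$
f_{P,n}\ge f_{Q,n}/g_n\quad\text{for all large }n,\quad\mathbb P_\theta\text{-almost surely}.
$$

**Proof.** We multiply $Q$ by random factors of mean one, each so close to one that it hardly affects the posterior. In the long run these factors move the mass onto sets that the true value eventually avoids. Atoms are created only on those sets.

*Concentration.* Draw $\theta$ from $\lambda$ and the data from $\mathbb P_\theta$. Almost surely, $0<f_{Q,n}<\infty$ for all $n$, and

$$
\sum_nQ_n\{\vartheta:\rho(\vartheta,\theta)>r\}<\infty\qquad\text{for all }r>0. \tag{4}
$$

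When $\lambda=Q$, a posterior draw has the same joint law with the data as $\theta$ has. By (2), the $n$th term then has mean at most $2e^{-nr^2/8}$ for large $n$. When $\theta$ is in the Kullback–Leibler support, Jensen's inequality and the strong law give $f_{Q,n}\ge e^{-\delta n}\prod p_\theta(X_i)$ eventually, for each $\delta>0$, and Lemma 1 gives (4).

Since $Q\{\theta\}=0$, (4) implies

$$
\sum_n\ell_n(a)<\infty\qquad\text{for $Q$-almost every }a. \tag{5}
$$

*Construction.* We shall choose nonrandom integers $m_k$ and $1=n_0<n_1<\cdots$, and nonrandom nested finite partitions $\mathcal B_k$ whose cells have $\lambda$-null $\rho$-boundaries. Such partitions exist with arbitrarily small mesh, by total boundedness.

Give each cell of each $\mathcal B_k$ an independent fair sign, and let $\xi_k(\vartheta)$ be the sign of the cell containing $\vartheta$. Let $a_{ki}$ be independent draws from $Q$. The signs, the draws and the pair ($\theta$, data) are independent. With $\epsilon_k=1/(2\sqrt k)$, define functions on $\Theta$ by

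$$
W_k=\prod_{i=1}^k(1+\epsilon_i\xi_i),\qquad J_k=1\{W_k>1\},\qquad M_k=W_k\,2^{-(J_0+\dots+J_{k-1})},
$$

where $W_0=M_0=1$. They are constant on the cells of $\mathcal B_k$, and $4^{-k}\le M_k\le2^k$. Define measures

$$
\alpha_k=\frac1{2m_k}\sum_{i=1}^{m_k}(M_{k-1}J_{k-1})(a_{ki})\,\delta_{a_{ki}},\qquad
\nu_k=\alpha_1+\dots+\alpha_k+M_kQ,\qquad \nu=\sum_{k\ge1}\alpha_k.
$$

Then $\nu_0=Q$ and

$$
\nu_k-\nu_{k-1}=\bigl[\alpha_k-\tfrac12M_{k-1}J_{k-1}Q\bigr]+\epsilon_k\xi_kM_{k-1}\bigl(1-\tfrac12J_{k-1}\bigr)Q. \tag{6}
$$

Both terms have mean zero given the data and the earlier stages. Hence $\nu(\Theta)$ and each $\int\ell_n\,d\nu$ have mean at most one, and are finite almost surely.

Fix $n$, the data and the earlier stages, and integrate $\ell_n1_A$ against (6), for $A\in\mathcal A_n$. The first term tends to zero in mean as $m_k\to\infty$, by the law of large numbers. The second has variance at most $4^k\max_{C\in\mathcal B_k}Q_n(C)$, which tends to zero with the mesh because $Q_n$ has no atoms. Each term has absolute mean at most $2^kQ_n(A)$, so we may sum over $A$ by dominated convergence. We can therefore choose $\mathcal B_k$ and $m_k$ so that, with probability at least $1-2^{-k}$,

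$$
\|\nu_k-\nu_{k-1}\|_n\le32^{-k}\qquad\text{for all }n\le n_{k-1}. \tag{7}
$$

Let $C_k$ be the cell of $\mathcal B_k$ containing $\theta$. Almost surely it is a neighbourhood of $\theta$. By (4) and (5), we can next choose $n_k$ so that, with probability at least $1-2^{-k}$,

$$
\sum_{n>n_k}\Bigl[Q_n(C_k^c)+\int\ell_n\,d(\alpha_1+\dots+\alpha_k)\Bigr]\le32^{-k}. \tag{8}
$$

We also require $g_n\ge5^k$ for $n>n_k$. This completes stage $k$.

Given $\theta$, the data and the first $k$ stages, the mean of $\sum_{n>n_k}\int_{C_k^c}\ell_n\,d\alpha_{k+1}$ is at most $2^k\sum_{n>n_k}Q_n(C_k^c)$. Under (8) this is at most $16^{-k}$. So, with probability at least $1-2^{1-k}$,

$$
\sum_{n>n_k}\int_{C_k^c}\ell_n\,d\alpha_{k+1}\le8^{-k}. \tag{9}
$$

Almost surely, (7), (8) and (9) hold for all large $k$.

*The continuous part disappears.* For fixed $\vartheta$ the signs $\xi_k(\vartheta)$ are independent and fair. The product $W_k(\vartheta)$ is the likelihood ratio, for the first $k$ signs, of the law $\tilde{\mathbb P}$ under which they are independent with means $\epsilon_i$. Since $\sum\epsilon_i^2=\infty$, Kakutani's theorem says that the two laws are singular. Thus $W_k\to0$ under the fair law and $W_k\to\infty$ under $\tilde{\mathbb P}$.

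The first limit shows that $J_k(\theta)=0$ for all large $k$, almost surely. The second shows that

$$
\mathbb E M_k(\vartheta)=\tilde{\mathbb E}\,2^{-(J_0+\dots+J_{k-1})}\to0.
$$

For each $n$, the nonnegative supermartingale $\int M_k\,dQ_n$ therefore tends to zero almost surely. Consequently $\|\nu-\nu_k\|_n\to0$ as $k\to\infty$.

*Comparison of posteriors.* Take $k$ large and $n_k<n\le n_{k+1}$. Summing (7) over the stages from $k+2$ on gives $\|\nu-\nu_{k+1}\|_n\le32^{-k}$. Put $c=M_k(\theta)\ge4^{-k}$. On $C_k$ we have $J_k=0$, so $\alpha_{k+1}$ vanishes there and $|M_{k+1}-c|=\epsilon_{k+1}c$. Elsewhere $|M_{k+1}-c|\le2^{k+1}$. By (8) and (9),

$$
\|\nu-cQ\|_n\le2\cdot32^{-k}+8^{-k}+\epsilon_{k+1}c+2^{k+1}32^{-k}\le c\,(\epsilon_{k+1}+5\cdot2^{-k}).
$$

In particular $\nu\ne0$. Let $P=\nu/\nu(\Theta)$. Then (3) gives (1), and also $f_{P,n}/f_{Q,n}\ge4^{-k}/(2\nu(\Theta))\ge1/g_n$ for large $k$.

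These conclusions hold with probability one. By Fubini's theorem we may fix the signs and draws so that they hold, $\mathbb P_\theta$-almost surely, for $\lambda$-almost every $\theta$. □

The prior obtained depends on the model, $Q$, $\lambda$, the resolution and $g_n$. The condition $g_n\to\infty$ cannot be dropped: the two marginal laws are mutually singular, so $f_{P,n}/f_{Q,n}\to0$ almost surely at $Q$-almost every $\theta$.

Suppose a parametric model satisfies the classical Bernstein–von Mises theorem, and take for $Q$ a prior with a positive continuous density. Theorem 1 then gives a discrete prior whose posterior is asymptotically normal, in the weak sense, at Lebesgue almost every parameter.

## 3. Imitation at every point of a class

Frequentist theorems usually concern every true value in a given class. Say that $F\subset\Theta$ is *well supported* by $Q$ if it is the union of sets $F_1\subset F_2\subset\cdots$, each compact in total variation, such that

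$$
\inf_{\theta\in F_j}Q\bigl\{\vartheta:\mathbb E_\theta\log^2(p_\theta/p_\vartheta)\le\delta\bigr\}>0\qquad\text{for all }j\text{ and all }\delta>0.
$$

**Theorem 2.** *Let $F$ be well supported by a nonatomic prior $Q$. Every resolution admits a discrete prior imitating $Q$ at all points of $F$ if and only if $Q(F)=0$. In that case the sum in (1) can be made $O(e^{-\sqrt n})$ almost surely, at each $\theta\in F$.*

**Proof.** Suppose $Q(F)=0$. We first find a rate of concentration common to all of $F$.

Let $c_i$ be the infimum above with $j=i$ and $\delta=8^{-i}$. For $\theta\in F_i$, Jensen's inequality gives

$$
f_{Q,n}\Big/\prod_{l\le n}p_\theta(X_l)\ge c_i\exp(-n\bar Y_{i,n}),
$$

where $\bar Y_{i,n}$ is the average of the first $n$ terms of an i.i.d. sequence with second moment at most $8^{-i}$. The maximal inequality for reversed martingales gives $\mathbb P_\theta\{\sup_n|\bar Y_{i,n}|>2^{-i}\}\le2^{-i}$. Apply Borel–Cantelli, and let $i=i(n)\to\infty$ so slowly that $c_{i(n)}\ge1/n$ for large $n$. We obtain one sequence $\delta_n\to0$ such that, for every $\theta\in F$, the ratio above is almost surely at least $e^{-n\delta_n}$ for large $n$.

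Put $r_n=4(\delta_n+n^{-1/2})^{1/2}$. By Lemma 1, for each $\theta\in F$ and each finite measure $R$, almost surely for large $n$,

$$
\int_{\rho(\vartheta,\theta)>r_n}\ell_n\,dR\le e^{-\sqrt n}. \tag{10}
$$

For each $j$, the shells

$$
S_{jk}=\{\vartheta:1/(k+1)<\rho(\vartheta,F_j)\le1/k\},\qquad k\ge1,
$$

carry all the mass of $Q$. Let $Q_{jk}$ be the restriction of $Q$ to $S_{jk}$. Choose a measure $\alpha_{jk}$ of the same total mass, on finitely many points of $S_{jk}\setminus F$, such that

$$
\sup_{\theta\in F_j}\mathbb P_\theta\bigl\{\|\alpha_{jk}-Q_{jk}\|_n>2^{-k}e^{-n}\bigr\}\le2^{-j-k-n} \tag{11}
$$

for the finitely many $n$ with $r_n\ge1/(k+1)$. A large, equally weighted sample from the normalized $Q_{jk}$ achieves this with high probability. Indeed, the law of large numbers handles finitely many $\theta$, as in Theorem 1, and a fine finite total variation net of $F_j$ handles the supremum. Set

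$$
P=\sum_j2^{-j}\sum_k\alpha_{jk}.
$$

Fix $\theta\in F$, and let $J$ be the first index with $\theta\in F_J$. Split $P-2^{1-J}Q$ into three kinds of terms.

For $j<J$, the atoms accumulate only on $F_j$ and none equals $\theta$. They are eventually all farther than $r_n$ from $\theta$.

For $j\ge J$ and $r_n<1/(k+1)$, the whole shell $S_{jk}$ is farther than $r_n$ from $\theta$.

For the remaining terms, (11) and Borel–Cantelli give $\|\alpha_{jk}-Q_{jk}\|_n\le2^{-k}e^{-n}$ simultaneously, for all large $n$.

Using (10) with $R=P+Q$ for the first two kinds, we find that eventually

$$
\|P-2^{1-J}Q\|_n\le e^{-\sqrt n}+e^{-n}.
$$

Now apply (3).

Conversely, suppose $Q(F)>0$. Choose $\mathcal A_n$ refining $\{F,F^c\}$ and so fine that

$$
\mathbb P_\theta\Bigl\{\max_{A\in\mathcal A_n}Q_n(A)>\tfrac12\Bigr\}\le\tfrac12\qquad\text{for all }\theta\in F_n.
$$

This is possible because $Q_n$ is nonatomic and $F_n$ is compact. Suppose that a discrete $P$ imitates $Q$ throughout $F$. By Doob's (1949) theorem, $Q_n(F)\to1$ almost surely at some $\theta\in F$. Hence $P(F)>0$, and $P$ has an atom $a\in F$. Doob's theorem for $P$ gives $P_n\{a\}\to1$, $\mathbb P_a$-almost surely. Imitation at $a$ then forces $\max_AQ_n(A)\to1$, a contradiction. □

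For example, let $Q$ be the law of the density $e^B/\int e^B$ on $[0,1]$, where $B$ is Brownian motion. The densities whose logarithms are Hölder of a fixed order $\beta\in(1/2,1]$ form a well supported null class. One discrete prior imitates $Q$ at all of them.

As another example, give $(\mu,v)$ a positive continuous prior density in the model $N(\mu,v)$, and take $F=\{v=1\}$. We get a discrete prior under which the posterior of $\mu$ is asymptotically $N(\bar X,1/n)$ for every true $\mu$ when $v=1$. Its atoms all have the wrong variance. The next theorem shows that no discrete prior confined to $v=1$ can do this.

## 4. The exceptional set in a regular model

Let $\Theta\subset\mathbb R^d$ be open. Call the model *regular* if it is differentiable in quadratic mean at every point, with nonsingular information $I_\theta$. Let $\Delta_n$ be $n^{-1/2}I_\theta^{-1}$ times the score of the sample. The Bernstein–von Mises theorem *holds at* $\theta$ if the Prokhorov distance between $N(\Delta_n,I_\theta^{-1})$ and the posterior law of $u=\sqrt n(\vartheta-\theta)$ tends to zero in $\mathbb P_\theta$-probability.

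**Theorem 3.** *In a regular model, let $P$ be any discrete prior on $\Theta$. The set where the Bernstein–von Mises theorem fails contains a dense $G_\delta$, and has Hausdorff dimension $d$ in every nonempty open subset of $\Theta$.*

**Proof.** We first extend the necessity part of Hartigan's theorem: if the Bernstein–von Mises theorem holds at $\theta$, then $P$ is locally uniform there.

Fix a closed ball $B$ about the origin. Let $\pi_n$ be the prior law of $u$ given $u\in B$, which is defined for large $n$. Let $\Lambda_n(u)$ be the likelihood ratio of $\theta+u/\sqrt n$ to $\theta$, and put

$$
e_n(u)=\exp\bigl(u^TI_\theta\Delta_n-\tfrac12u^TI_\theta u\bigr).
$$

For convergent $u_n$, local asymptotic normality says that $\Lambda_n(u_n)-e_n(u_n)\to0$ in probability [van der Vaart (1998), Theorem 7.2]. The variables $\Lambda_n(u_n)$ are uniformly integrable, since their means are at most one and their limit law has mean one. Thus, for each $K$,

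$$
\sup_{u\in B}\mathbb E_\theta\bigl[|\Lambda_n(u)-e_n(u)|;\,|\Delta_n|\le K\bigr]\to0,
$$

and so $\int|\Lambda_n-e_n|\,d\pi_n\to0$ in probability. The posterior given $u\in B$ is therefore close to the normalized measure $e_n\pi_n$. By hypothesis it is also weakly close to the normalized measure $e_n(u)\,du$ on $B$. Since $\log e_n$ has Lipschitz constant $O_p(1)$ on $B$, we may divide by $e_n$. Hence $\pi_n$ tends weakly to the uniform law. As $B$ is arbitrary, $P$ is locally uniform at $\theta$.

Now fix $0<s<d$. Call a half-open dyadic cube $I$ *balanced* if $P(I)>0$ and each of its $2^d$ children has mass at most $2^{-s}P(I)$. Weak convergence to a uniform law is uniform over boxes. So, if $P$ is locally uniform at $\theta$, every sufficiently small dyadic cube whose closure contains $\theta$ is balanced.

All small cubes containing a given atom are unbalanced, and so are all null cubes. Thus, for each $m$, the interiors of the unbalanced cubes of side at most $2^{-m}$ form a dense open set. Local uniformity fails on the intersection of these sets. This proves the first assertion.

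For the second, start from any dyadic cube $I_0$ with closure in $\Theta$, and descend at random. From a balanced cube, choose a child with probability proportional to its $P$-mass. From an unbalanced cube, choose a child uniformly. Every step has probability at most $2^{-s}$. The law $\gamma$ of the limit point therefore satisfies $\gamma(B(x,r))\le Cr^s$.

Once the descent reaches a balanced cube $I$, the probability that it meets only balanced cubes thereafter is

$$
P\{\vartheta\in I:\text{ every dyadic subcube of $I$ containing $\vartheta$ is balanced}\}/P(I).
$$

The set in the numerator contains no atom, so this probability is zero. The descent thus meets infinitely many unbalanced cubes almost surely, and local uniformity fails $\gamma$-almost everywhere. By the mass distribution principle, the failure set has dimension at least $s$ in the closure of $I_0$. Let $s\uparrow d$. □

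The category assertion is in the spirit of Freedman (1965).

## 5. The attainable accuracy of the normal approximation

For the rest of the paper, $X_\sigma=\theta+\sigma Z$ with $Z\sim N(0,1)$, and "almost every" refers to Lebesgue measure. Write $\phi,\Phi$ for the standard normal density and distribution function, and

$$
D_\sigma=\sup_t\bigl|P\{(\vartheta-X_\sigma)/\sigma\le t\mid X_\sigma\}-\Phi(t)\bigr|.
$$

Constants $C$ may depend on $\theta$ but not on $\sigma$.

**Theorem 4.** *Let $\varepsilon$ be positive and nondecreasing, with $\varepsilon(\sigma)\to0$ and $\varepsilon(2\sigma)/\varepsilon(\sigma)\to1$ as $\sigma\to0$.*

*(i) If $\int_0^1\varepsilon(\sigma)^2\,d\sigma/\sigma=\infty$, every countable dense set $T\subset\mathbb R$ carries a prior for which $D_\sigma=O_p(\varepsilon(\sigma))$ at almost every $\theta$.*

*(ii) If the integral is finite, then for every discrete prior the set of $\theta$ at which $D_\sigma=O_p(\varepsilon(\sigma))$ is null.*

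**Proof.** (i) Put $b_j=\min\{1/10,\varepsilon(4^{-j})\}$, so that $\sum b_j^2=\infty$. For $J\ge0$ consider the densities

$$
h_j(x)=\prod_{J<i\le j}(1+b_i\cos4^ix).
$$

The trigonometric polynomial $h_j-h_{j-1}$ has frequencies of modulus at least $4^j/2$, and its coefficients have absolute sum at most $b_j(1.1)^{j-J}$. Integrating and summing over $j$ shows that the primitives of $h_j$ converge uniformly. The limit defines a nonatomic measure $\mu_J$ with

$$
\bigl|\mu_J(I)-|I|\bigr|\le Cb_J4^{-J}\qquad\text{for every interval }I. \tag{12}
$$

A Riesz product with frequency ratio at least 3 and $\sum b_j^2=\infty$ is singular [Zygmund (1959), Chapter V, Section 7]. Hence $\mu=e^{-|x|}\mu_0$ is finite and singular. For every $J$,

$$
\mu=w_J\mu_J,\qquad w_J(x)=e^{-|x|}\prod_{i=1}^J(1+b_i\cos4^ix).
$$

Given $\theta$ and a small $\sigma$, choose $J$ with $4^{-J}\le\sigma<4^{1-J}$, and put $c=w_J(\theta)$. Then $c\ge e^{-|\theta|}(0.9)^J\ge\sigma$. Slow variation gives $b_i\le C2^{J-i}b_J$ for $i\le J$, and so

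$$
\sigma\le C\varepsilon(\sigma),\qquad \sigma|w_J'|\le C\varepsilon(\sigma)w_J.
$$

Also $w_J(\theta+t\sigma)\le Cc(1+|t|)$. Indeed, the factors with $4^i\sigma|t|\le1$ change the product by a bounded ratio. There are at most $2+\log_4(1+|t|)$ others, each changing it by a ratio of at most $11/9$.

For a measure $R$, let $H_R(t)=R(-\infty,\theta+t\sigma]-R(-\infty,\theta]$. Integration by parts with (12) and these bounds gives

$$
\Bigl|\frac{H_\mu(t)}{c\sigma}-t\Bigr|\le C\varepsilon(\sigma)(1+|t|^3)\qquad\text{for all }t. \tag{13}
$$

We now discretize $\mu$. Since it is singular, there are open sets $U_1\supset U_2\supset\cdots$ of finite length, each carrying all of $\mu$, with $|U_k|\to0$. Partition $U_k$ into nondegenerate intervals $I$, locally finite in $U_k$, such that

$$
\max\{|I|,\mu(I)\}\le\min\{1,\operatorname{dist}(I,U_k^c)\}^2. \tag{14}
$$

Form $\beta_k$ by moving the mass $\mu(I)$ to a point of $T\cap I$, for each $I$. Let $P$ be proportional to $\beta=\sum_k2^{-k}\beta_k$.

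Take $\theta$ outside the null set $T\cup\bigcap U_k$, and let $K$ be the first index with $\theta\notin U_K$.

For $k<K$, the measure $\beta_k$ vanishes near $\theta$. Hence $|H_{\beta_k}(t)|\le C|t\sigma|^3$, which is at most $c\sigma\cdot C\varepsilon(\sigma)|t|^3$.

For $k\ge K$, no mass is moved across $\theta$. By (14), $H_{\beta_k}(t)$ lies between $H_\mu(t-v)$ and $H_\mu(t+v)$, where $v=\min\{\sigma t^2,|t|\}$. So (13) holds for these $\beta_k$, with a constant independent of $k$.

Summing, (13) holds for $\beta$ with $c$ replaced by $c'=2^{1-K}c$. Another integration by parts yields

$$
\sup_y\Bigl|\frac1{c'\sigma}\int_{t\le Z+y}\phi(t-Z)\,dH_\beta(t)-\Phi(y)\Bigr|\le C\varepsilon(\sigma)(1+|Z|^3). \tag{15}
$$

This controls both the numerator and the denominator of the posterior distribution function, and proves (i).

(ii) Let $I_j(\theta)$ be the dyadic interval of length $2^{-j}$ containing $\theta$. Put

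$$
V_j=2^jP(I_j(\theta)),\qquad \zeta_j=V_{j+1}/V_j-1,
$$

with $\zeta_j=0$ if $V_j=0$.

Suppose $D_\sigma=O_p(\varepsilon(\sigma))$ at $\theta$. For each small $\sigma$ there is then an observation $x$ with $|x-\theta|\le\sigma$ at which $D_\sigma\le C\varepsilon(\sigma)$. The prior is proportional to this posterior divided by $\phi((\vartheta-x)/\sigma)$. Integration by parts shows that, for intervals $I\subset[\theta-\sigma,\theta+\sigma]$, the mass $P(I)$ is a common positive multiple of $|I|/\sigma+O(\varepsilon(\sigma))$. Taking $\sigma=2^{-j}$, we see that all $V_j$ are positive and that $\zeta_j=O(\varepsilon(2^{-j}))$. Thus $\sum\zeta_j^2<\infty$ at $\theta$.

Under Lebesgue measure on an interval $[m,m+1)$, $m\in\mathbb Z$, the $\zeta_j$ are bounded martingale differences, and $|\zeta_j|$ is determined by $I_j(\theta)$. So $\sum\zeta_j$ converges almost everywhere on $\{\sum\zeta_j^2<\infty\}$. At almost every $\theta$ under consideration, $V_j=V_0\prod_{i<j}(1+\zeta_i)$ therefore has a positive limit. But $V_j\to0$ almost everywhere, because $P$ is singular. □

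## 6. Binary fraction and rational priors

The *level* of a binary rational is the least $j\ge1$ for which it belongs to $2^{-j}\mathbb Z$. Hartigan's *binary fraction priors* give mass $2^{-j}q(j)$ to each $k/2^j\in(-1,1)$ with $k$ odd, where $q$ is a distribution on the positive integers. Under a condition on $q$, he showed that the posterior mode $\hat\theta$ has error $O_p(\sigma)$ at $\theta=0$, and he expected the same at other values. He also conjectured that the prior giving the reduced fraction $k/l\ne0$ a mass proportional to $(kl)^{-2}$ is locally uniform at every irrational.

**Theorem 5.** *(i) Every binary fraction prior fails to be locally uniform at almost every $\theta\in(-1,1)$.*

*(ii) If $q$ is positive and nonincreasing, then $\hat\theta-\theta$ fails to be $O_p(\sigma)$ at almost every $\theta\in(-1,1)$.*

*(iii) The prior on the rationals is locally uniform at no irrational.*

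**Proof.** Local uniformity fails if, for arbitrarily small $r$, one atom holds a fixed fraction of the mass of $[\theta-r,\theta+r]$. In (i) and (ii) we may take $\theta\in(0,1)$.

(i) We may assume that $q$ has infinite support. Put $\bar q(j)=\sum_{i\ge j}q(i)$ and $t_j=q(j)/\bar q(j)<1$. Since $\prod(1-t_j)=\lim\bar q(j)=0$, we have $\sum t_j=\infty$.

When $t_j>0$, choose the integer $m_j$ with $t_j/8<2^{-m_j}\le t_j/4$. Let $G_j$ be the event that the $j$th binary digit of $\theta$ is 1 and the next $m_j$ digits are 0. The probabilities of these events have infinite sum, and any two of the events are disjoint or independent. By Chebyshev's inequality, infinitely many occur almost surely.

On $G_j$ there is an atom $a$ of level $j$ within $r=2^{-j-m_j}$ of $\theta$. The other atoms within $2r$ of $a$ have levels $i>j$, and at most $4r2^i$ of them have level $i$. Their total mass is at most $4r\bar q(j)\le2^{-j}q(j)$. So $a$ holds at least half the mass of $[\theta-r,\theta+r]$.

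(ii) Almost every $\theta$ has, for arbitrarily large $m$, a digit 1 followed by exactly $m$ zeros. Let $a$ be the truncation of $\theta$ at that 1, let $r=\theta-a$, and take $\sigma=rm^{-1/4}$. Any atom within $r/2$ of $\theta$ has level at least $m$ greater than that of $a$, and so has mass at most $2^{-m}P\{a\}$. Its likelihood exceeds that of $a$ by a factor of at most $\exp\{(m^{1/4}+|Z|)^2/2\}$. With probability tending to one as $m\to\infty$, therefore, $|\hat\theta-\theta|\ge m^{1/4}\sigma/2$.

(iii) Near an irrational $\theta$, a reduced fraction with denominator $l$ has mass of order $l^{-4}$. Take a continued fraction convergent $u/v$, so that $|\theta-u/v|<r=v^{-2}$. Any other fraction within $2r$ of $u/v$ has denominator at least $v/2$. Fractions with denominators in $[L,2L)$ are at least $1/(4L^2)$ apart, so for $L\ge v/2$ there are $O(L^2v^{-2})$ of them in this range. Their mass is $O(L^{-2}v^{-2})$. Summing over $L=v/2,v,2v,\dots$ gives $O(v^{-4})$, which is the order of $P\{u/v\}$. □

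## 7. One prior for the posterior and its mode

The posterior mode minimizes the two-part description length

$$
\mathcal L_\sigma(a)=-\log P\{a\}+(X_\sigma-a)^2/2\sigma^2.
$$

In Theorem 5(ii) the mode goes astray because the first nonzero digit after a long run of zeros costs too much. We repair this by charging a bounded amount for any one correction, and discarding the few points that become too cheap.

**Theorem 6.** *For the normal mean there is a prior on the binary rationals such that, at almost every $\theta\in\mathbb R$,*

$$
D_\sigma=o_p\bigl((\log1/\sigma)^{-1/2}\bigr),\qquad \hat\theta-\theta=O_p(\sigma),
$$

$$
\mathcal L_\sigma(\hat\theta)\le\log(1/\sigma)+8\log\log(1/\sigma)+O_p(1).
$$

**Proof.** *The code.* Put $\lambda_i=i\log2+8\log i$ for $i\ge1$. A *name* of a binary rational $a$ expresses it as a point of $2^{-i}\mathbb Z$ plus $N$ terms of the form $\pm2^{-m}$, repetitions allowed. Its cost is $\lambda_i+4N$. Let $L(a)$ be the least cost of a name. The function $L$ has period 1.

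Given $a$ and $j$, some nearest point $a'$ of $2^{-j}\mathbb Z$ has a name of cost at most $L(a)$ in which $i\le j$ and every $m$ satisfies $i<m\le j$. To see this, take a best name of $a$. If $i>j$, name $a'$ at cost $\lambda_j$. Otherwise absorb the terms with $m\le i$ into the initial point. The $N'$ terms with $m>j$ have a sum that rounds to at most $N'$ terms $\pm2^{-j}$.

Applying this with $a'=a$, and counting names modulo 1, gives

$$
2^{-j}\sum_{a\in2^{-j}\mathbb Z\cap[0,1)}e^{(\lambda_j-L(a))/2}\le\sum_{i=1}^j\Bigl(\frac\kappa{\sqrt2}\Bigr)^{j-i}\Bigl(\frac ji\Bigr)^4\le C, \tag{16}
$$

where $\kappa=\sum_{z\in\mathbb Z}e^{-2|z|}<\sqrt2$ and we used $j/i\le1+j-i$.

Let $\theta_j$ be a point of $2^{-j}\mathbb Z$ nearest to $\theta$. Moving from $a'$ to $\theta_j$ in steps of size $2^{-j}$ gives

$$
L(\theta_j)\le L(a)+4(2^j|a-\theta|+1)\qquad\text{for every binary rational }a. \tag{17}
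$$

*Retain* a point $a$ of level $j$ if $L(a)\ge\lambda_j-4\log j$. This threshold increases with $j$. By (16) and Markov's inequality, the proportion of points of $2^{-j}\mathbb Z$ not retained is $O(j^{-2})$. So for almost every $\theta$, the point $\theta_j$ is retained for all large $j$.

Let $\alpha$ give mass $e^{-L(a)-|a|}$ to each retained $a$. An atom of level $j$ then has mass at most $2^{-j}j^{-4}e^{-|a|}$, so $\alpha$ is finite. Let $\beta$ be the measure from Theorem 4(i), with $T$ the binary rationals and

$$
\varepsilon(\sigma)=\{\log(1/\sigma)\log\log(1/\sigma)\}^{-1/2}
$$

for small $\sigma$. Take $P$ proportional to $\alpha+\beta$.

*The posterior is governed by $\beta$.* Here $b_i^2$ is of order $1/(i\log i)$. A lacunary trigonometric series with square summable coefficients converges almost everywhere [Zygmund (1959), Chapter V, Section 6]. Apply this to $\sum_{i\ge2}(b_i/\log i)\cos4^i\theta$. Kronecker's lemma and $\sum_{i\le J}b_i^2=O(\log\log J)$ then give $\log w_J(\theta)=o(\log J)$ almost everywhere. The constant in (15) thus satisfies

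$$
c'=(\log1/\sigma)^{o(1)}.
$$

For almost every $\theta$, Borel–Cantelli gives $\operatorname{dist}(\theta,2^{-i}\mathbb Z)\ge2^{-i}i^{-2}/C$ for all $i$. The atoms of $\alpha$ of level $i$ within $r$ of $\theta$ therefore have mass at most $Cri^{-2}$, and there are none unless $2^{-i}i^{-2}\le Cr$. Summing over $i$,

$$
\alpha[\theta-r,\theta+r]\le Cr/\log(1/r)\qquad\text{for small }r.
$$

It follows that $\int\phi((X_\sigma-a)/\sigma)\,\alpha(da)=O_p(\sigma/\log(1/\sigma))$, which is $o_p(c'\sigma\varepsilon(\sigma))$. By (15), $D_\sigma=O_p(\varepsilon(\sigma))$.

*The mode.* Choose $j$ with $2^{-j}\le\sigma<2^{1-j}$. For small $\sigma$ the point $\theta_j$ is retained, and $L(\theta_j)\le\lambda_j$. Hence

$$
P\{\theta_j\}\ge2^{-j}j^{-8}/C.
$$

The bound on the description length follows from $\mathcal L_\sigma(\hat\theta)\le\mathcal L_\sigma(\theta_j)$.

For any atom $a$ put $t=|a-\theta|/\sigma$. By (17), $\alpha\{a\}\le Ce^{Ct}P\{\theta_j\}$. By (14), and because $\beta_k$ vanishes near $\theta$ for $k<K$,

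$$
\beta\{a\}\le C|a-\theta|^2\le Ct^2P\{\theta_j\}.
$$

Thus $P\{a\}\le Ce^{Ct}P\{\theta_j\}$ for every $a$. At $a=\hat\theta$, the inequality $\mathcal L_\sigma(\hat\theta)\le\mathcal L_\sigma(\theta_j)$ now gives

$$
(t-|Z|)^2\le(1+|Z|)^2+C(1+t).
$$

Therefore $|\hat\theta-\theta|\le C\sigma(1+|Z|)$. □
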